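# Sharp Certification of Learned Representations via the Entangled Bisimulation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep bisimulation methods train an encoder on the Bellman error of independently drawn pairs of replay states. The pairs that matter, such as two views of one scene, are almost never drawn, so it is unclear what a small loss proves. We answer this question for the entangled (shared-noise) loss of Bertran et al., with a fixed policy, discount $c$, $\ell_1$ costs and $\ell_1$ latent distances. Take any encoder with $k$ coordinates of total range $O(1)$, an exact latent model and loss $J\le1$. Its distance differs from the entangled metric by $O((kJ)^{1/3})/(1-c)$ on average under *every* coupling of a covered state distribution with itself. No coverage of pairs is assumed. If the cost includes the reward, an additive head recovers the value function to within $O(J^{1/4})/(1-c)$, for every $k$. Both rates are optimal. For the exact Wasserstein target, the best exponent for the metric is $1/(k+2)$ in place of $1/3$. An encoder with exponentially small Wasserstein loss can be wrong by a constant even when another encoder is exact.

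## 1 Introduction

An agent that acts from images needs a representation that keeps what affects the task and discards the rest. Bisimulation metrics make this requirement precise (Ferns et al., 2004; Castro, 2020). Practical methods impose it by drawing two replay states independently and matching their latent distance to a one-step Bellman target (Zhang et al., 2021; Castro et al., 2021; Bertran et al., 2022).

The usual guarantees concern the exact fixed point, or an encoder that approximates it uniformly. Training only measures an average over independent pairs. In high dimension such pairs are almost always far apart, whereas invariance to distractions is a statement about close pairs. The standard remedy in reinforcement learning is to bound a density ratio between the distribution of interest and the data (Munos, 2003). For pairs this ratio can be infinite even with on-policy data, because coupled trajectories can synchronize.

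Bertran et al. (2022) introduced *entangled* bisimulation, which drives both states with the same noise, as an easily sampled substitute for the Wasserstein target. We show that sharing the noise also closes the gap just described. It makes the target a squared Hilbert distance, and such a function cannot agree with an $\ell_1$ distance on most pairs without agreeing on all pairs of most states. The loss therefore certifies the representation, at a cost polynomial in the latent dimension. The Wasserstein loss admits no such certificate.

## 2 Related Work

Zhang et al. (2021), Kemertas & Aumentado-Armstrong (2021) and Kemertas & Jepson (2022) bound value error in terms of the sup-norm error of the learned metric. Gelada et al. (2019) bound values by averaged model losses. Their bisimulation bound uses sup-norm losses, and they conjecture an averaged version. Calo et al. (2024; 2025) give algorithms with guarantees for finite chains. We know of no earlier bound on metric error in terms of the independent-pair loss that is polynomial in the latent dimension and needs no coverage of pairs.

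Agarwal et al. (2021) propose policy-based costs. Castro et al. (2021; 2023) use independent transitions and relate the resulting distance to positive definite kernels. Bertran et al. (2022) show that the entangled metric dominates the Wasserstein one, with equality for coordinate-independent transitions and separable convex distances. They do not treat nonzero loss.

Several of our tools are borrowed. Negative type goes back to Schoenberg (1938). Our error measure is a variant of the m-norm of Vershik et al. (2013), who compare that norm qualitatively with $L^1$ convergence of metrics. The eigenvalue count in Lemma 4.3 adapts an argument of Coles et al. (2019) for low-rank quantum states. The use of cosets of a code in transport lower bounds follows Khot & Naor (2006).

## 3 Contributions

For a fixed policy and $\ell_1$ costs:

- We bound the metric error and the value error of any bounded $\ell_1$ encoder by its entangled loss and model error, assuming coverage of single states only (Theorems 4.4 and 4.5). The leading terms are optimal up to constants (Theorem 6.1).
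- Given a simulator with reusable noise, we derive a polynomial sample bound for finite encoder classes. With stationary data we also give a convergent stop-gradient iteration for quadratic distances (Theorem 5.1).
- We find the exact exponent for the Wasserstein loss, and show that this loss can fail even when the true metric is representable (Theorem 6.2).

## 4 Preliminaries

### 4.1 Bisimulation Metrics and Their Losses

States, actions and noises lie in standard Borel spaces, all maps are measurable, and $c\in[0,1)$. The policy plays $a(x,\alpha)$, where $\alpha$ is its noise. Let $P_{x,\alpha}$ be the resulting next-state law and $P$ its average over $\alpha$. A *simulator* is a map $F(x,\alpha,\omega)$ that has law $P_{x,\alpha}$ when $\omega$ is an independent noise. We omit noise arguments when they are shared.

Fix a bounded vector observable $o(x,\alpha)$, such as the reward, the mean action, or both. The cost is $g(x,y)=\mathbb E\|o(x)-o(y)\|_1$. This includes both costs used by Bertran et al. Define

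$$
\begin{aligned}
T_Wd(x,y)&=g(x,y)+c\,\mathbb E_\alpha\mathcal W_1(P_{x,\alpha},P_{y,\alpha};d),\\
T_Fd(x,y)&=g(x,y)+c\,\mathbb E\,d(F(x),F(y)).
\end{aligned}
$$

Their bounded fixed points satisfy $d_W\le d_F$. In the notation of Bertran et al., $d_W$ is $d_\epsilon$, and $d_F$ is $d_{\bar\epsilon}$ when $F$ uses inverse sampling. The metric $d_F$ always exists. Statements about $d_W$ assume that its equation is well defined and has a bounded measurable solution, as it does for finite spaces or for compact spaces with continuous data.

An *encoder* is any map $\phi$ into a box in $\mathbb R^k$ with side lengths $L_1,\dots,L_k$. Coordinate weights are absorbed into $\phi$. Put

$$
d(x,y)=\|\phi(x)-\phi(y)\|_1,\qquad \Lambda=\sum_iL_i,\qquad \kappa=\Big(\sum_i\sqrt{L_i}\Big)^2\le k\Lambda .
$$

A *latent sampler* is any $f(x,\alpha,\omega)\in\mathbb R^k$ with $\sup_x\mathbb E\|f(x)\|_1<\infty$. It is *coordinatewise* if, given $x$ and $\alpha$, each $f_i$ is a nondecreasing function of a scalar noise $\omega_i$. The diagonal Gaussian model of Bertran et al. has this form.

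For a replay distribution $\rho$, the entangled target and loss are

$$
t(x,y)=g(x,y)+c\,\mathbb E\|f(x)-f(y)\|_1,\qquad J=\|d-t\|^2_{L^2(\rho\otimes\rho)} .
$$

By Jensen's inequality, the expected single-sample loss on an independent pair is at least $J$. Our upper bounds therefore hold for that loss too. With $x\sim\rho$, we measure model error by

$$
\eta=\mathbb E\,\mathcal W_1\big(\mathrm{Law}\,f(x,\alpha,\cdot),\ \phi_\#P_{x,\alpha};\ \ell_1\big),\qquad
\eta_F=\mathbb E\|f(x)-\phi(F(x))\|_1 .
$$

An evaluation distribution $\nu$ is *$C$-covered* if $(1-c)\sum_{n\ge0}c^n\nu P^n\le C\rho$. This condition involves single states only. A stationary $\rho$ covers itself with $C=1$.

### 4.2 Entangled Certificates

We first need a notion of error that accounts for rare pairs. Write $(U\oplus U)(x,y)=U(x)+U(y)$.

**Definition 4.1.** The **all-pairs error** of a function $e(x,y)$ is

$$
[e]_\nu=\inf\Big\{\int U\,d\nu:\ 0\le U\le\infty,\ \ |e|\le U\oplus U\text{ everywhere}\Big\}.
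$$

Every coupling $(X,Y)$ of $\nu$ with itself, however singular, satisfies

$$
\mathbb E|e(X,Y)|\le2[e]_\nu. \tag{1}
$$

Also, by Markov's inequality, after discarding states of mass at most $p$, every remaining pair has error at most $(2/p)\int U\,d\nu$.

**Definition 4.2.** A function $d$ is of **negative type** if $d(x,y)=\|\psi(x)-\psi(y)\|^2$ for a bounded map $\psi$ into a separable Hilbert space. A bar denotes centring under $\rho$. Let $K_d$ be the positive trace-class operator on $L^2(\rho)$ with kernel $\langle\bar\psi(x),\bar\psi(y)\rangle$. Let $\tau_m(d)$ be the sum of its eigenvalues after the largest $m$.

For $z\in\mathbb R^k$, define $S(z)\in L^2(\{1,\dots,k\}\times\mathbb R)$ by $S(z)(i,s)=\mathbf 1_{s<z_i}-\mathbf 1_{s<0}$. Then $\|S(z)-S(z')\|^2=\|z-z'\|_1$, so the encoder distance is of negative type. The target $t$ is too, with feature map

$$
x\mapsto\big(S(o(x)),\sqrt c\,S(f(x))\big),
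$$

viewed as a function of the noise. This step uses shared noise: an optimal coupling depends on both states and provides no such map.

**Lemma 4.3.** *Let $d,t$ be of negative type and $J=\|d-t\|^2_{L^2(\rho\otimes\rho)}$. For every integer $m\ge0$,*

$$
[d-t]_\rho\le\sqrt{(4m+1)J}+4\tau_m(d).
$$

*If $d$ is an encoder distance, then*

$$
[d-t]_\rho\le\mathcal E(J):=4(\kappa J)^{1/3}+\sqrt J .
$$

The lemma assumes nothing about the dimension or smoothness of $t$. It gives our main result.

**Theorem 4.4.** *For every encoder, every latent sampler and every $C$-covered $\nu$:*

*(a) For every simulator $F$,*

$$
[d-d_F]_\nu\le\frac{C}{1-c}\big(\mathcal E(J)+c\,\eta_F\big).
$$

*(b) The encoder nearly dominates the Wasserstein metric:*

$$
[(d_W-d)_+]_\nu\le\frac{C}{1-c}\big(\mathcal E(J)+c\,\eta\big).
$$

*(c) If the sampler is coordinatewise, the bound in (b) holds for $[d-d_W]_\nu$.*

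For example, let a state consist of a task variable and a distraction. Suppose $o$ and the task component of $F$ depend on the state only through the task variable. Then $d_F$ and $d_W$ vanish on any two views $X,X'$ of one task state. If both views have law $\nu$, inequality (1) bounds $\mathbb E\|\phi(X)-\phi(X')\|_1$ by twice the bound in (a), or in (c) when it applies. No such pair has to occur in training.

For values, the dependence on $k$ disappears.

**Theorem 4.5.** *Suppose one coordinate of $o$ is the reward, which lies in $[0,1]$. Let $V$ be the value of the policy at discount $c$. For every encoder and latent sampler there is an additive head*

$$
\hat V(x)=b+\sum_iv_i(\phi_i(x)),\qquad\sum_i\int v_i'(s)^2\,ds\le\frac1{1-c},
$$

*such that, for every $C$-covered $\nu$,*

$$
\|\hat V-V\|_{L^2(\nu)}\le\frac{\sqrt C}{1-c}\left(\Big(\frac J4\Big)^{1/4}+c\sqrt{\frac{\eta}{1-c}}\right).
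$$

For the metric, the size of the encoder can be replaced by the complexity of the task.

**Theorem 4.6.** *Suppose $\rho$ is stationary and $f=\phi\circ F$. For every integer $m\ge0$,*

$$
[d-d_F]_\rho\le\frac{\sqrt{(4m+1)J}+4\tau_m(d_F)}{1-c}.
$$

Since $\tau_m(d_F)\to0$, under these assumptions any sequence of encoders with vanishing loss has vanishing all-pairs error, however fast the widths grow. If $d_F$ depends only on a task variable with $N$ values, then $\tau_{N-1}(d_F)=0$ and the error is at most $2\sqrt{NJ}/(1-c)$.

## 5 Model Description

We give two learning procedures that make one-step calls to a simulator $F$. The first searches a class $\Phi$ of encoders, using double sampling (Baird, 1995).

> **Algorithm 1: Two-draw entangled loss**
>
> 1. Draw $n$ independent pairs $(x,y)\sim\rho\otimes\rho$.
> 2. For each pair, draw two independent noises $(\alpha,\omega)$, each shared by $x$ and $y$.
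> 3. For each noise, form the residual $d(x,y)-\|o(x)-o(y)\|_1-c\,d(F(x),F(y))$.
> 4. Return the $\hat\phi\in\Phi$ that minimizes the average product of the two residuals.

The second keeps the stop-gradient target. Fix a bounded finite-dimensional feature map $\chi$. For $M\succeq0$, put $d_M(x,y)=(\chi(x)-\chi(y))^\top M(\chi(x)-\chi(y))$, and iterate

$$
M_{n+1}\in\arg\min_{M\succeq0}\ \min_{u\in L^2(\rho)}\ \|d_M+u\oplus u-T_Fd_{M_n}\|^2_{L^2(\rho\otimes\rho)}. \tag{2}
$$

The inner minimum removes the row and column means of the residual.

**Theorem 5.1.**

*(a) Let $\Phi$ be a finite class of width-$k$ encoders of total range at most $\Lambda$, and suppose $\|o(x)-o(y)\|_1\le\Lambda$ always. With probability at least $1-p$,*

$$
J(\hat\phi)\le\min_\Phi J+9\Lambda^2\sqrt{\log(2|\Phi|/p)/n}.
$$

*If some encoder in $\Phi$ represents $d_F$, $\nu$ is $C$-covered and $\varepsilon\le\Lambda$, then*

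$$
n=O\Big(k^2\Big(\frac{C\Lambda}{(1-c)\varepsilon}\Big)^6\log\frac{2|\Phi|}{p}\Big)
$$

*pairs suffice for the distance $d$ of $\hat\phi$ to satisfy $[d-d_F]_\nu\le\varepsilon$ with that probability.*

*(b) Let $\rho$ be stationary, and let $\Pi$ be the projection onto the span of the centred features. From any start, iteration (2) converges to some $d_{M_\infty}$ with all-pairs error $O(c^n)$, and*

$$
[d_{M_\infty}-d_F]_\rho\le\frac2{1-c}\,\|K_{d_F}-\Pi K_{d_F}\Pi\|_{\rm tr}.
$$

Part (a) bounds samples and makes no claim about running time. Part (b) is a population-level counterpart of the on-policy theorem of Tsitsiklis & Van Roy (1997). It holds even though the pair chain is sampled off-policy.

## 6 Examples and Results

Every example in this section is a finite chain with stationary $\rho$ and an exact model. The first two show that the rates above are optimal.

**Theorem 6.1.** *Let $c\in(0,1)$.*

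*(a) For every $k\ge1$ there are examples with width $2k+1$, $\Lambda\le2$, $\kappa\ge2k$, a coordinatewise sampler and arbitrarily small $J>0$, in which $d_F=d_W$ and*

$$
[d-d_F]_\rho\ge\frac{(\kappa J)^{1/3}}{4(1-c)} .
$$

*(b) There are examples with reward cost and arbitrarily small $J>0$ in which every function of $\phi$ is at $L^2(\rho)$ distance at least $cJ^{1/4}/(3(1-c))$ from $V$.*

We next replace the entangled target by the exact Wasserstein target. Let $J_W=\|d-T_Wd\|^2_{L^2(\rho\otimes\rho)}$.

**Theorem 6.2.**

*(a) For every width-$k$ encoder with $\Lambda>0$ and $J_W\le\Lambda^2$, and every $C$-covered $\nu$,*

$$
[d-d_W]_\nu\le\frac{6C\Lambda}{1-c}\Big(\frac{J_W}{\Lambda^2}\Big)^{1/(k+2)} .
$$

*(b) For every $c\in(0,1)$ and $k\ge2$ there are examples with width $k$, $\Lambda\le1$ and arbitrarily small $J_W>0$ in which*

$$
[(d_W-d)_+]_\rho\ge\frac c{4k}\,J_W^{1/(k+2)} .
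$$

*(c) For every $c\in[0.99,1)$ and $k\ge100$ there is a chain that is stationary after two steps and has two encoders of width at most $6k+2$, with $\Lambda\le5$, whose distances $d_0,d_1$ satisfy the following.*

- *$d_1=d_W$.*
- *$d_0$ has $J_W\le2^{-k/8}$, and its residual vanishes outside a set of pairs of mass at most $2^{-k/8}$.*
- *$\mathbb E_{\rho\otimes\rho}(d_W-d_0)=c/4$.*
- *Under some coupling of $\rho$ with itself, $d_0\le0.02$ and $d_W\ge1$ always.*

In (c), both encoders have zero empirical loss on $n$ independent pairs with probability at least $1-n2^{-k/8}$. One is exact, and the other nearly merges states that are far apart. By Theorem 4.4(b), an entangled loss with an exact sampler exposes the wrong encoder, since it is $\Omega(1/k)$ for fixed $c$. The example uses a vector observable. The appendix gives a scalar-reward version with error $\Theta(1/k)$ and the same bound on the loss.

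Finally, let $t_{\rm ind}$ be the target obtained by giving $x$ and $y$ independent noises in both the cost and the sampler. Let $J_{\rm ind}$ be its loss. Bertran et al. object that $t_{\rm ind}(x,x)$ can be positive. The diagonal often has mass zero, so this alone does not show an effect on the loss. The next statement does.

**Proposition 6.3.** *Every encoder and sampler satisfy $\int t_{\rm ind}(x,x)\,d\rho(x)\le\mathcal E(J_{\rm ind})$.*

## 7 Discussion

The three targets behave differently under the same training procedure. Independent noise leaves a floor on the loss at any fixed encoder size. Optimal transport allows a small loss, but in general that loss must be exponentially small in the width before it certifies the metric. Shared noise gives a certificate with a dimension-free exponent.

The results have limits. They concern a fixed policy and say nothing about distractions that the replay distribution does not cover. Theorem 4.4 treats weighted $\ell_1$ distances, and not the higher powers that Bertran et al. also allow. It is informative only when $\kappa J$ is small, and we do not prove that gradient descent on a neural encoder reaches that regime. Extending Theorem 5.1(b) to learned features remains open.

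## A Theorem Proofs

### Lemma 4.3

**Proof.** Let $\psi,\zeta$ be feature maps for $d,t$. Put $e=d-t$ and $\Delta=K_d-K_t$. The kernel of $\Delta$ is

$$
D(x,y)=\langle\bar\psi(x),\bar\psi(y)\rangle-\langle\bar\zeta(x),\bar\zeta(y)\rangle .
$$

**What the loss controls.** With $h(x)=D(x,x)$, we have $e=h\oplus h-2D$ and $\int h\,d\rho=\operatorname{tr}\Delta$. The kernel $D$ integrates to zero in each variable, so it is orthogonal to $h\oplus h$. Hence

$$
J=\|h\oplus h\|^2+4\|\Delta\|_{\rm HS}^2\ \ge\ 4(\operatorname{tr}\Delta)^2+4\|\Delta\|_{\rm HS}^2 . \tag{3}
$$

**From trace norm to all pairs.** Let $(\lambda_j,u_j)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\Delta$. Put $w=\sum_j|\lambda_j|u_j^2$, so that $\int w\,d\rho=\|\Delta\|_{\rm tr}$. For almost every pair,

$$
D(x,y)=\sum_j\lambda_ju_j(x)u_j(y).
$$

On $\{w<\infty\}$, define $\Xi=(\bar\psi,\bar\zeta,(|\lambda_j|^{1/2}u_j)_j)$, which takes values in a separable Hilbert space. Both sides of the identity are continuous functions of $(\Xi(x),\Xi(y))$. It therefore holds whenever $\Xi(x)$ and $\Xi(y)$ lie in the support of $\Xi_\#\rho$.

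Thus there is a set $X_0$ of full measure such that the identity holds on all of $X_0\times X_0$, including the diagonal. On that set,

$$
|e(x,y)|=\Big|\sum_j\lambda_j(u_j(x)-u_j(y))^2\Big|\le2w(x)+2w(y).
$$

Taking $U=2w$ on $X_0$ and $U=\infty$ elsewhere gives

$$
[d-t]_\rho\le\int U\,d\rho=2\|K_d-K_t\|_{\rm tr}. \tag{4}
$$

**Counting positive eigenvalues.** Since $K_t\succeq0$, we have $\Delta\preceq K_d$. By the min-max principle, the $j$th positive eigenvalue of $\Delta$ is at most the $j$th eigenvalue of $K_d$. Applying Cauchy–Schwarz to the first $m$ gives

$$
\operatorname{tr}\Delta_+\le\sqrt m\,\|\Delta\|_{\rm HS}+\tau_m(d). \tag{5}
$$

Now $\|\Delta\|_{\rm tr}=2\operatorname{tr}\Delta_+-\operatorname{tr}\Delta$. By (3), (5) and Cauchy–Schwarz,

$$
2\|\Delta\|_{\rm tr}\le\sqrt{(4m+1)J}+4\tau_m(d).
$$

Together with (4), this proves the first claim.

**The tail of an encoder.** The case $\kappa=0$ follows by taking $m=0$, so let $\kappa>0$. The operator $K_d$ has the same nonzero eigenvalues as the covariance of $\psi$. Hence $\tau_m(d)$ is at most the mean squared distance from $\psi$ to any affine subspace of dimension at most $m$.

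Use the feature $s\mapsto\mathbf 1_{s<\phi_i(x)}$ on the $i$th side of the box. For real $M>0$, cut that side into $m_i=\lfloor M\sqrt{L_i/\kappa}\rfloor$ equal cells and approximate the feature by its cell averages. Only one cell contributes, so the squared error is at most $L_i/(4m_i)$. If $m_i=0$, use the fixed function $1/2$, whose squared error is $L_i/4$. In both cases the error is at most

$$
\frac{L_i}{2(m_i+1)}\le\frac{\sqrt{\kappa L_i}}{2M}.
$$

Since $\sum_im_i\le M$, we get $\tau_{\lfloor M\rfloor}(d)\le\kappa/(2M)$. Therefore

$$
\inf_m\Big\{\sqrt{(4m+1)J}+4\tau_m(d)\Big\}\le\inf_{M>0}\Big\{(2\sqrt M+1)\sqrt J+\frac{2\kappa}M\Big\}\le\mathcal E(J). \tag{6}
$$

For the last step, $M=(2\kappa/\sqrt J)^{2/3}$ gives $3(2\kappa J)^{1/3}+\sqrt J$. If $J=0$, let $M\to\infty$. ∎

### Theorem 4.4

**Proof.** The preceding proof gives a function $u$ with $|d-t|\le u\oplus u$ and $\int u\,d\rho\le\mathcal E(J)$.

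**Model error.** For (a), put $n(x)=\mathbb E\|f(x)-\phi(F(x))\|_1$. Then $|t-T_Fd|\le c\,(n\oplus n)$.

For (b) and (c), put $n(x)=\mathbb E_\alpha\mathcal W_1(\mathrm{Law}\,f(x,\alpha,\cdot),\phi_\#P_{x,\alpha};\ell_1)$. By disintegration, every coupling of two encoded laws lifts to a coupling of the original laws. Hence

$$
\mathcal W_1(P_{x,\alpha},P_{y,\alpha};d)=\mathcal W_1(\phi_\#P_{x,\alpha},\phi_\#P_{y,\alpha};\ell_1).
$$

Sharing $\omega$ couples the two sampler laws, so the triangle inequality gives $T_Wd\le t+c\,(n\oplus n)$. For a coordinatewise sampler, this coupling is monotone in each coordinate and hence optimal for $\ell_1$. In that case we also have $t\le T_Wd+c\,(n\oplus n)$.

Let $T$ be the relevant operator, $d_*$ its fixed point, and $w=u+cn$. In all three cases $Td\le d+w\oplus w$. In (a) and (c), also $d\le Td+w\oplus w$.

**Propagation.** Suppose $d_*\le d+U_j\oplus U_j$. Every coupling has the prescribed marginals, so

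$$
d_*=Td_*\le Td+c\,(PU_j\oplus PU_j)\le d+U_{j+1}\oplus U_{j+1},\qquad U_{j+1}=w+cPU_j .
$$

Start from the constant $U_0=\sup|d_*-d|$ and let $j\to\infty$. This gives $d_*\le d+U\oplus U$ with $U=\sum_jc^jP^jw$. In (a) and (c), the same argument gives $d\le d_*+U\oplus U$. Finally, coverage implies $\int U\,d\nu\le\frac C{1-c}\int w\,d\rho$. ∎

### Theorem 4.5

**Proof.** We use the factorization lemma of Douglas (1966): if bounded operators into the same Hilbert space satisfy $BB^*\preceq AA^*$, then $B=AL$ for some $L$ with $\|L\|\le1$.

Let $H=L^2(\{1,\dots,k\}\times\mathbb R)$, $\psi=S\circ\phi$ and $\mu(x)=\mathbb E\,S(f(x))$. Let $R(x,\alpha)$ be the reward and $r(x)=\mathbb E R(x,\alpha)$. For centred $u\in L^2(\rho)$, drop the other coordinates of $o$ and apply Jensen's inequality:

$$
\begin{aligned}
\langle u,K_tu\rangle&\ge\mathbb E\int_0^1\Big(\int u\,\mathbf 1_{s<R}\,d\rho\Big)^2ds+c\,\mathbb E\Big\|\int u\,S(f)\,d\rho\Big\|^2\\
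&\ge\langle u,r\rangle^2+c\,\Big\|\int u\,\mu\,d\rho\Big\|^2 .
\end{aligned}
$$

Put $\delta=\sqrt J/2$. By (3), $K_t\preceq K_d+\delta I$. Define operators $B$ on $\mathbb R\oplus H$ and $A$ on $H\oplus L^2(\rho)$, both with values in $L^2(\rho)$, by

$$
B(s,v)=s\bar r+\sqrt c\,\langle v,\bar\mu\rangle,\qquad A(v,e)=\langle v,\bar\psi\rangle+\sqrt\delta\,e .
$$

We have shown $BB^*\preceq K_t\preceq K_d+\delta I=AA^*$. So $B=AL$ with $\|L\|\le1$.

The first component of $L(1,\sqrt c\,v)$ is a $\sqrt c$-Lipschitz function of $v\in H$, so it has a fixed point $v$. Write $L(1,\sqrt c\,v)=(v,e)$. Then $\|v\|^2+\|e\|^2\le1+c\|v\|^2$, which gives $\|v\|^2\le1/(1-c)$ and $\|e\|\le1$. Moreover,

$$
\bar r+c\langle v,\bar\mu\rangle=\langle v,\bar\psi\rangle+\sqrt\delta\,e .
$$

Choose $b$ by $(1-c)b=\int(r+c\langle v,\mu\rangle-\langle v,\psi\rangle)\,d\rho$, and set $\hat V=b+\langle v,\psi\rangle$. This has the stated form, with $v_i(z)=\int_0^zv(i,s)\,ds$. Its Bellman residual satisfies, $\rho$-almost everywhere,

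$$
\xi:=r+cP\hat V-\hat V=\sqrt\delta\,e+c\langle v,P\psi-\mu\rangle .
$$

For any coupled random vectors $Z,Z'$, Jensen's inequality gives $\|\mathbb ES(Z)-\mathbb ES(Z')\|^2\le\mathbb E\|Z-Z'\|_1$. Optimizing the coupling for each $(x,\alpha)$ and averaging yields $\int\|P\psi-\mu\|^2d\rho\le\eta$. Thus

$$
\|\xi\|_{L^2(\rho)}\le(J/4)^{1/4}+c\sqrt{\eta/(1-c)} .
$$

Finally, $V-\hat V=\sum_jc^jP^j\xi$, so $(V-\hat V)^2\le(1-c)^{-1}\sum_jc^jP^j(\xi^2)$. Integrating against $\nu$ and using coverage completes the proof. ∎

### Theorem 4.6

**Proof.** **A trace-norm contraction.** Let $\Omega$ be the noise space. By stationarity, $\mathcal Uu=u\circ F$ is an isometry from $L^2(\rho)$ into $L^2(\rho)\otimes L^2(\Omega)$. Let $\Pi_0$ denote centring and $\operatorname{Tr}_\Omega$ the partial trace, and define

$$
\Psi(K)=\Pi_0\operatorname{Tr}_\Omega(\mathcal UK\mathcal U^*)\,\Pi_0 .
$$

This linear map preserves positivity and does not increase the trace of a positive operator. Splitting into positive and negative parts gives $\|\Psi(K)\|_{\rm tr}\le\|K\|_{\rm tr}$ for self-adjoint $K$.

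The map $\Psi$ sends the kernel $u(x)u(y)$ to the centred version of $\mathbb E[u(F(x))u(F(y))]$. Summing over the coordinates of a feature map shows that, for every $d$ of negative type,

$$
K_{T_Fd}=K_g+c\,\Psi(K_d). \tag{7}
$$

The metric $d_F$ is the expected discounted sum of costs along two trajectories with shared noise. It is therefore of negative type.

**The bound.** Put $E=K_d-K_{d_F}$ and $\Delta=K_d-K_t$. By (7), $E=\Delta+c\Psi(E)$. Let $Q$ project onto eigenvectors for the $m$ most negative eigenvalues of $E$, or for all its negative eigenvalues if there are fewer. Since $-E\preceq K_{d_F}$, the remaining negative eigenvalues have total magnitude at most $\tau_m(d_F)$. As $I-2Q$ has operator norm one,

$$
\begin{aligned}
\|E\|_{\rm tr}&\le\operatorname{tr}\big((I-2Q)E\big)+2\tau_m(d_F)\\
&\le|\operatorname{tr}\Delta|+2\sqrt m\,\|\Delta\|_{\rm HS}+c\|E\|_{\rm tr}+2\tau_m(d_F).
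\end{aligned}
$$

By (3), the first two terms sum to at most $\frac12\sqrt{(4m+1)J}$. Rearrange, and apply (4) to $d$ and $d_F$. ∎

### Theorem 5.1

**Proof.** **(a)** Given the pair, the two residuals are independent with mean $d-T_Fd$. Their product has mean $J$ and lies in $[-2\Lambda^2,4\Lambda^2]$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ every empirical average is within $6\Lambda^2\sqrt{\log(2|\Phi|/p)/(2n)}$ of its mean. This gives the first claim.

For the second, $\min_\Phi J=0$. Put $\varepsilon'=(1-c)\varepsilon/C\le\Lambda$. The stated $n$ ensures $J(\hat\phi)\le\varepsilon'^3/(125k\Lambda)$, and then $\mathcal E(J(\hat\phi))\le\varepsilon'$. Apply Theorem 4.4(a) with $\eta_F=0$.

**(b)** Write $K_n=K_{d_{M_n}}$. By the orthogonal decomposition in (3) and by (7), the inner minimum in (2) equals

$$
4\|K_{d_M}-K_g-c\Psi(K_n)\|_{\rm HS}^2 .
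$$

The operators $K_{d_M}$ are exactly the positive operators satisfying $K=\Pi K\Pi$. The compression of a positive operator is positive, so

$$
K_{n+1}=\Pi\big(K_g+c\Psi(K_n)\big)\Pi .
$$

This is a $c$-contraction in trace norm on a closed cone. Since $K_{d_F}=K_g+c\Psi(K_{d_F})$, its fixed point satisfies

$$
\|K_\infty-K_{d_F}\|_{\rm tr}\le c\,\|K_\infty-K_{d_F}\|_{\rm tr}+\|\Pi K_{d_F}\Pi-K_{d_F}\|_{\rm tr}.
$$

Both claims follow from (4). ∎

### Theorem 6.1

**Proof.** **(a)** Take an integer $q\ge\max(k,1/(1-c))$. A state is $(s,y)\in\{0,1\}\times\{0,\dots,q-1\}^k$, and $\rho$ is uniform. Let $F((s,y),\omega)=(s,\omega)$ with $\omega$ uniform, and let $o=y/(qk)$. The bit $s$ is a pure distraction, and $d_F=d_W=g$.

Put $w=c/(q(1-c))\le1$ and

$$
\phi(s,y)=\Big(ws,\ \Big(\frac{y_i+s}{2qk}\Big)_{i\le k},\ \Big(\frac{y_i-s}{2qk}\Big)_{i\le k}\Big).
$$

The sampler $\phi\circ F$ is coordinatewise, with each scalar noise used twice. We have $\Lambda\le2$ and $\kappa=(\sqrt w+\sqrt{2k})^2\in[2k,6k]$.

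Let $N$ count the indices with $y_i=y_i'$. From $|a+b|+|a-b|=2\max(|a|,|b|)$,

$$
d=g+|s-s'|\Big(w+\frac N{qk}\Big),\qquad t=g+c\,|s-s'|\Big(w+\frac1q\Big)=g+w|s-s'| .
$$

For independent states, $N$ is binomial with parameters $k$ and $1/q$, so $\mathbb EN^2\le2k/q$. Hence $0<J\le1/(kq^3)$ and $\kappa J\le6/q^3$.

On the coupling that flips $s$ and keeps $y$, we have $d-d_F=1/(q(1-c))$. By (1), $[d-d_F]_\rho\ge1/(2q(1-c))$. The claim follows because $2\cdot6^{1/3}<4$ and $q$ can be arbitrarily large.

**(b)** Let $0<\varepsilon\le1/2$ and take an integer $N\ge\varepsilon^{-2}$. A state is $(h,i,r)$, where $h\in\{\pm1\}$ and $i\in\{1,\dots,N\}$ never change and $r\in\{0,1\}$ is the reward. The noise consists of independent uniform variables $\omega_1,\dots,\omega_N$ on $[0,1]$, and

$$
r_+=\mathbf 1\{\omega_i\le(1+\varepsilon h)/2\}.
$$

Let $\rho$ be the stationary law under which $(h,i)$ is uniform. Encode $r$ together with a scaled one-hot code of $i$, so that

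$$
d=|r-r'|+\frac{c}{2(1-c)}\mathbf 1_{i\ne i'} .
$$

If $i\ne i'$, then $\mathbb E|r_+-r_+'|=(1-\varepsilon^2hh')/2$, so $d-t=c\varepsilon^2hh'/2$. If $i=i'$, then $|d-t|=c\varepsilon\mathbf 1_{h\ne h'}$. Thus $0<J\le\varepsilon^4/4+\varepsilon^2/(2N)\le\varepsilon^4$.

The value is $V=r+c(1+\varepsilon h)/(2(1-c))$, and $\operatorname{Var}(h\mid\phi)=1-\varepsilon^2$. Every function of $\phi$ therefore has error at least

$$
\frac{c\varepsilon\sqrt{1-\varepsilon^2}}{2(1-c)}\ge\frac{cJ^{1/4}}{3(1-c)}.\qquad∎
$$

### Theorem 6.2

**Proof.** **(a)** Put $e=d-T_Wd$. Cut the box into $q^k$ equal boxes, and call their preimages of positive mass *cells*. Each cell has $d$-diameter at most $\Lambda/q$.

Let $\bar e(B,B')$ be the mean of $|e|$ on $B\times B'$. For $x\in B$, let $a(x)$ be the mean of $|e(x,\cdot)|$ on $B$, and let

$$
b(x)=b_B=\max\{\bar e(B,B'):\rho(B')\ge\rho(B)\}.
$$

Both $d$ and $T_Wd$ are pseudometrics. Comparing $x\in B$ and $y\in B'$ with independent random points of their cells gives

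$$
|e(x,y)|\le\bar e(B,B')+a(x)+a(y)+4\Lambda/q .
$$

Hence $|e|\le u\oplus u$, where $u=a+b+2\Lambda/q$ on the cells and $u=\infty$ elsewhere.

We have $\int a\,d\rho\le\int b\,d\rho$. If $B'$ attains $b_B$, then

$$
\rho(B)^2b_B^2\le\rho(B)\rho(B')\,\bar e(B,B')^2\le\int_{B\times B'}e^2\,d(\rho\otimes\rho) .
$$

These rectangles are disjoint for distinct $B$, so Cauchy–Schwarz gives $\int b\,d\rho\le\sqrt{q^kJ_W}$.

Set $\theta=(J_W/\Lambda^2)^{1/(k+2)}$ and $q=\lfloor1/\theta\rfloor$, or let $q\to\infty$ if $\theta=0$. Then $\int u\,d\rho\le6\Lambda\theta$. The propagation step of Theorem 4.4 finishes the proof.

**(b)** Let $q\ge2$ and $\beta=1-c$. A state is $(s,b)\in\{0,\dots,q-1\}^k\times\{0,1\}^k$, and $\rho$ is uniform. The vector $s$ never changes. The string $b$ is redrawn uniformly among strings of the same parity. Put

$$
o=\frac{\beta(s+b/2)}{qk},\qquad\phi=\frac{s+\beta b/2}{qk}.
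$$

Checking each coordinate gives $d=g+c\|s-s'\|_1/(qk)$.

If $s_i\ne s_i'$, the sign of the $i$th latent difference is fixed. Since each redrawn bit is fair, that coordinate contributes $|s_i-s_i'|/(qk)$ in expectation under every coupling. If $s\ne s'$, the redrawn strings can be coupled to agree outside one such coordinate. If $s=s'$, they can be made equal when the parities agree, and otherwise the best coupling differs in exactly one bit.

Let $R$ be the indicator that $s=s'$ and the parities differ. We have shown that

$$
T_Wd=d+\frac{c\beta}{2qk}R,\qquad\text{so}\qquad0<J_W\le q^{-(k+2)} .
$$

Every coupling preserves $R$, so $T_W(d+\lambda R)=T_Wd+c\lambda R$. It follows that $d_W=d+cR/(2qk)$. Applying (1) to the coupling that flips $b_1$ gives $[(d_W-d)_+]_\rho\ge c/(4qk)$, as required.

**(c)** Bits and strings are added over $\mathbb F_2$. For $y\in\mathbb F_2^k$, let $\|y\|$ be its Hamming weight divided by $k$. Let $\vee$ denote coordinatewise OR and $\mathbf 1$ the all-ones string.

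**A code.** Take a uniformly random binary matrix with $m=\lfloor k/8\rfloor$ rows and $k$ columns. A fixed nontrivial combination of rows has weight below $k/4$ with probability at most $e^{-k/8}$. Since $2^me^{-k/8}<1$, some matrix has no such combination. Its kernel $\mathcal C$ has $2^m$ cosets, and every nonzero dual word has weight at least $k/4$.

At most $2^{0.081k}<2^m$ strings have weight below $k/100$. So some coset has minimum weight at least $D=\lceil k/100\rceil$. Keep $D$ of the ones in a lightest member of that coset, and call the result $v$. Then $v$ is a lightest member of $\mathcal C+v$, since otherwise the original string could be made lighter. Put $\delta=D/k\in[0.01,0.02]$ and

$$
\gamma(y)=\min_{w\in\mathcal C+v}\|y\vee w\|-\|y\|,\qquad\text{so that}\qquad\delta-\|y\|\le\gamma(y)\le1-\|y\| .
$$

If $\gamma(y)>0$, no codeword agrees with $v$ on the zero set of $y$. The restriction of $\mathcal C$ to that set is then a proper subspace, so the set supports a nonzero dual word. For uniform $y$, a union bound gives

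$$
\Pr(\gamma(y)>0)\le2^m2^{-k/4}\le2^{-k/8}. \tag{8}
$$

**The chain.** A state is $(h,s,y,p,b)$ with $h,s\in\mathbb F_2$ and $y,p,b\in\mathbb F_2^k$. Draw $h_+$ and $y_+$ independently and uniformly, draw $b_+$ uniformly from $\mathcal C+h_+v$, and set

$$
s_+=h+h_+,\qquad p_+=y .
$$

After two steps from any state, $h,s,y,p$ are independent and uniform, and $b$ is conditionally uniform on $\mathcal C+hv$. This law is $\rho$.

All distances below depend only on the difference of the two states, which we again write as $(h,s,y,p,b)$. Define

$$
\begin{aligned}
g&=\|p\vee b\|+\tfrac12\big(s+\|p+s\mathbf 1\|\big),\\
d_0&=g+\tfrac32c\,\|y\|,\\
d_1&=g+c\,\|y\|+\tfrac c2\big(h+\|y+h\mathbf 1\|\big)=d_0+c\,h\,(1-\|y\|).
\end{aligned}
$$

Since $\|p\vee b\|=\frac12(\|p\|+\|b\|+\|p+b\|)$, each is a weighted Hamming distance between linear images of the states. Thus $g$ is an $\ell_1$ cost, and $d_0,d_1$ are encoder distances of width at most $6k+2$ with $\Lambda\le5$.

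**The transport problem.** Under any coupling, the next difference has the form $(n,h+n,y',y,w)$, with $n\in\mathbb F_2$, $y'\in\mathbb F_2^k$ and $w\in\mathcal C+nv$. Each next state is uniform on a coset of one fixed subspace, so every such difference is attained by a translation coupling. The transport cost is therefore the minimum over $n,y',w$.

For both distances, $y'=0$ is optimal. The minimum of $\|y\vee w\|$ is $\|y\|+n\gamma(y)$. Comparing $n=0$ with $n=1$ gives, for $j\in\{0,1\}$,

$$
T_Wd_j=d_0+c\,h\,\min\{1-\|y\|,\ \gamma(y)+jc\}.
$$

For $j=1$, we have $\gamma(y)+c\ge\delta+c-\|y\|\ge1-\|y\|$. So $T_Wd_1=d_1$, and $d_1=d_W$.

For $j=0$, we get $T_Wd_0-d_0=c\,h\,\gamma(y)\in[0,1]$, and (8) gives both claims about the loss.

For independent states, $d_W-d_0=c\,h\,(1-\|y\|)$ has mean $c/4$. Finally, translation by $(1,0,0,0,v)$ preserves $\rho$. On the resulting coupling, $d_0=\delta\le0.02$ and $d_W=\delta+c\ge1$. ∎

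**Scalar rewards.** In (c), write $g(x,x')=\|o(x)-o(x')\|_1$ with $o_i\in[0,L_i]$. Put $\kappa_o=(\sum_i\sqrt{L_i})^2=\Theta(k)$ and $\pi_i=\sqrt{L_i/\kappa_o}$. Append a reward $r\in[0,1]$ to the state. Independently of $x_+$, draw an index $I$ with probabilities $\pi_i$ and set

$$
r_+=\sum_{i<I}\pi_i+\pi_I\,o_I(x)/L_I .
$$

Sharing $I$ is the monotone coupling, so the two laws of $r_+$ are at Wasserstein distance $g/\kappa_o$. Transport costs add for product laws under a sum of costs. With cost $|r-r'|$ and $\lambda=c/\kappa_o$, the new Wasserstein operator therefore maps $|r-r'|+\lambda d$ to $|r-r'|+\lambda T_Wd$. The residuals and errors in (c) are multiplied by $\lambda=\Theta(1/k)$.

### Proposition 6.3

**Proof.** Let $\zeta(x)$ be the mean of $(S(o(x)),\sqrt c\,S(f(x)))$ over the noise, and let $n(x)$ be its total variance. With $t_0(x,y)=\|\zeta(x)-\zeta(y)\|^2$, independence gives $t_{\rm ind}=t_0+n\oplus n$.

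Put $\sigma=\int t_{\rm ind}(x,x)\,d\rho=2\int n\,d\rho$ and $\Delta=K_d-K_{t_0}$. The computation in (3), with $h-n$ in place of $h$, gives

$$
J_{\rm ind}\ge4(\operatorname{tr}\Delta-\sigma/2)^2+4\|\Delta\|_{\rm HS}^2 .
$$

By (5) and Cauchy–Schwarz, for every $m$,

$$
\sigma\le2\,|\operatorname{tr}\Delta-\sigma/2|+2\operatorname{tr}\Delta_+\le\sqrt{(m+1)J_{\rm ind}}+2\tau_m(d).
$$

The claim follows from (6). ∎
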